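# An Optimal Unambiguous Normal Form for CCGs Learned from Typed Examples

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Classical Categorial Grammar (CCG, also called an AB grammar) gives each word finitely many categories, which combine by forward and backward application. Building on Buszkowski and Penn (1990), Kanazawa (1998) showed that the grammars with at most $k$ categories per word are identifiable in the limit. Dudau-Sofronie, Tellier and Tommasi (2003) studied learning from Typed Examples, where each word comes with its type, that is, its category with the directions erased. They introduced the class $\mathcal G_{Type}$ of grammars in which a word and a type determine a category. Their main theorem says that every CCG has a strongly equivalent grammar in $\mathcal G_{Type}$. Other learnable classes have been studied since, for instance by Besombes and Marion (2008), but we know of no sharpening of this theorem.

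Their work leaves three difficulties. First, it gives no bound on the size of the new grammar. The construction rewrites occurrences of a subterm independently, so a category with $r$ such occurrences may acquire $2^r$ variants. Second, in $\mathcal G_{Type}$ a Typed Example can have exponentially many parse trees, and the typed language does not determine the structure language. Third, the decidability of inclusion between typed languages, which matters for their learning strategy, is left open.

We strengthen the theorem by replacing $\mathcal G_{Type}$ with a proper subclass, the *oriented* grammars. Every CCG can be turned in linear time into a strongly equivalent oriented grammar of exactly twice its size. Each Typed Example of this grammar has a single parse tree, which can be computed in almost linear time without knowing the grammar. The factor two is optimal, even if one asks only for a grammar in $\mathcal G_{Type}$. At a logarithmic cost in size, a single basic category suffices. We also settle the open problem: inclusion of typed languages is undecidable in $\mathcal G_{Type}$, whereas it is polynomial for oriented grammars.

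Several ideas come from earlier work. Forward and backward copies of a category are already used by Dudau-Sofronie et al., who introduce them conflict by conflict. Here they are introduced once, for basic categories only. Recording the side on which a word's governor lies is a feature of the encodings of dependency trees by Strzyz, Vilares and Gómez-Rodríguez (2019) and Gómez-Rodríguez, Roca and Vilares (2023). When all arguments are basic, our uniqueness statement is essentially the injectivity of their bracketing encoding. With complex arguments, a category no longer tells how many dependents a word takes, and a new proof is needed. Coding many basic categories by one is a known device (see Kuznetsov, 2012, for the Lambek calculus). The undecidability proof uses a theorem of Vishnikin and Okhotin (2025) and adapts one of their constructions.

Section 2 defines oriented grammars. Section 3 proves the normal form and its optimality. Section 4 treats learning and inclusion, and Section 5 concludes.

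## 2 A Subclass of $\mathcal G_{Type}$

### 2.1 Classical Categorial Grammars

Fix a countably infinite set $\mathcal B$ of basic categories, containing the axiom $S$. A category is either basic or of the form $/(A,B)$ or $\backslash(A,B)$, with *argument* $A$ and *result* $B$. The rules are
$$FA:\ /(A,B)\ \ A\to B,\qquad\qquad BA:\ A\ \ \backslash(A,B)\to B.$$
The size $|X|$ of a category counts its occurrences of basic categories and operators. Every category can be written uniquely as $d_1(A_1,d_2(A_2,\dots d_m(A_m,p)\dots))$, with $m\ge0$, $d_j\in\{/,\backslash\}$ and $p\in\mathcal B$. We call $p$ its *target* and $d_1\cdots d_m$ its *direction word*.

A *derivation* is an ordered binary tree labelled by categories, in which each internal node is an instance of $FA$ or $BA$. An internal node thus has a functor child and an argument child. The category at the root of $T$ is written $\mathrm{cat}(T)$. The *head* of $T$ is the leaf reached by following functor children from the root. The *projections* of a leaf in $T$ are the subtrees that it heads. They form a chain, along which the target is constant and the category strictly shrinks. The last projection is either $T$ or an argument child.

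A CCG over a finite vocabulary $\Sigma$ is a finite set $G$ of assignments $\langle a,X\rangle$ of categories to words. Put
$$G(a)=\{X\mid\langle a,X\rangle\in G\},\qquad \|G\|=\sum_{\langle a,X\rangle\in G}|X|.$$
The grammar is *$k$-valued* if every $G(a)$ has at most $k$ elements, and *rigid* if it is 1-valued. The set $\mathrm{Sub}(G)$ consists of $S$ and all subterms of assigned categories.

A *partial parse tree* of $G$ is a derivation whose leaves also carry words, each leaf forming an assignment of $G$. All its categories belong to $\mathrm{Sub}(G)$. It is a *parse tree* if its category is $S$. The word sequences of the parse trees form the language $L(G)$. Erasing their categories, while keeping words and rule names, gives the *structure language* $FL(G)$. Grammars with the same structure language are *strongly equivalent*.

A *substitution* replaces basic categories by categories. It acts on grammars and on derivations, and it leaves words and rule names unchanged.

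### 2.2 Canonical Types

A *type* is a basic category or a pair $(U,V)$ of types. The type $h(X)$ of a category is given by $h(p)=p$ for $p\in\mathcal B$, and
$$h(/(A,B))=h(\backslash(A,B))=(h(A),h(B)).$$
A parse tree with leaves $\langle a_1,X_1\rangle\cdots\langle a_n,X_n\rangle$ yields the *Typed Example* $\langle a_1,h(X_1)\rangle\cdots\langle a_n,h(X_n)\rangle$, of size $\sum_j|X_j|$. These examples form the *typed language* $TL(G)$. A grammar is in $\mathcal G_{Type}$ if $h$ is injective on each $G(a)$. In particular, all rigid grammars are in $\mathcal G_{Type}$.

*Example 1.* In the rigid grammar $\{\langle a,/(S,S)\rangle,\langle b,S\rangle,\langle c,\backslash(S,S)\rangle\}$, the sentence $a^mbc^m$ has $\binom{2m}{m}$ parse trees. They all yield the same Typed Example.

*Example 2.* Assign a basic category $A\neq S$ to $b$, and either $/(A,\backslash(A,S))$ or $\backslash(A,/(A,S))$ to $a$. The two rigid grammars have the same typed language. Their structure languages are $\{BA(b,FA(a,b))\}$ and $\{FA(BA(b,a),b)\}$. So no learner identifies the structure languages of all grammars in $\mathcal G_{Type}$ from Typed Examples.

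### 2.3 The Class $\mathcal G_{Or}$

Split $\mathcal B$ into two infinite sets $\mathcal B_+$ and $\mathcal B_-$, distinguished by a tag on their names, with $S\in\mathcal B_+$. The *sign* of a category is $+$ or $-$, according to the set that contains its target.

**Definition 1.** *A category is* oriented *if $A$ has sign $+$ in each of its subterms $/(A,B)$, and $A$ has sign $-$ in each of its subterms $\backslash(A,B)$. The class $\mathcal G_{Or}$ consists of the CCGs that assign only oriented categories.*

**Proposition 1.** *Every type $U$ is the type of exactly one oriented category $\rho(U)$, computable in linear time. Moreover, $\mathcal G_{Or}\subsetneq\mathcal G_{Type}$.*

*Proof.* For basic $p$ we must take $\rho(p)=p$. By induction, an oriented category of type $(U,V)$ must have argument $\rho(U)$ and result $\rho(V)$. Exactly one operator makes it oriented, the one prescribed by the sign of $\rho(U)$. Categories and signs are computed in one bottom-up pass. The inclusion follows, and $\{\langle a,\backslash(S,S)\rangle\}$ shows that it is strict. □

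## 3 Structure Languages of $\mathcal G_{Or}$

### 3.1 The Main Result

Running times are given for a random access machine on which symbols are handled at unit cost.

**Theorem 1.** *From any CCG $G$ one can compute in linear time a grammar $G'\in\mathcal G_{Or}$ with the following properties.*

1. *There is a structure-preserving bijection between the parse trees of $G$ and those of $G'$. In particular, $FL(G')=FL(G)$.*
2. *$|G'(x)|=2|G(x)|$ for every word $x$, and $\|G'\|=2\|G\|$.*
3. *Every Typed Example of $G'$, and indeed of any oriented grammar, comes from exactly one parse tree. This tree can be computed from the example alone in time $O(N\log N)$, where $N$ is the size of the example.*

*The bounds in (2) are optimal, already for $\mathcal G_{Type}$:*

4. *For every $k\ge2$ there is a CCG $G$ on three words, with $\max_x|G(x)|=k$, such that every strongly equivalent $H\in\mathcal G_{Type}$ satisfies $|H(x)|\ge2|G(x)|$ for every word $x$, and $\|H\|\ge2\|G\|$.*

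Thus, for $k\geq 2$, the least number of categories per word that suffices to bring all $k$-valued grammars into $\mathcal G_{Type}$ is exactly $2k$. Making Typed Examples unambiguous adds nothing to this worst-case cost.

The construction is as follows. For the basic categories $p\in\mathrm{Sub}(G)$, choose pairwise distinct basic categories $p^+\in\mathcal B_+$ and $p^-\in\mathcal B_-$, with $S^+=S$. For $s\in\{+,-\}$, put
$$/(A,B)^s=/(A^+,B^s),\qquad\qquad \backslash(A,B)^s=\backslash(A^-,B^s),$$
and let
$$G'=\{\langle a,X^s\rangle\mid\langle a,X\rangle\in G,\ s\in\{+,-\}\}.$$
Let $\Phi$ be the substitution sending $p^+$ and $p^-$ to $p$. By induction, $X^s$ is oriented, has sign $s$ and size $|X|$, and satisfies $\Phi(X^s)=X$. Each of its subterms has the form $Y^{s'}$ with $Y$ a subterm of $X$.

*Example 3.* Take $G=\{\langle b,S\rangle,\langle a,/(S,S)\rangle,\langle a,\backslash(S,S)\rangle\}$, which is not in $\mathcal G_{Type}$, and write $R=S^-$. Then
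$$G'(b)=\{S,R\},\qquad G'(a)=\{/(S,S),\ /(S,R),\ \backslash(R,S),\ \backslash(R,R)\}.$$
The structure $FA(a,BA(b,a))$ gives $aba$ the types $(S,S),\,R,\,(R,S)$. The structure $BA(FA(a,b),a)$ gives it the types $(S,R),\,S,\,(R,S)$.

**Lemma 1.** *Let $T$ be a partial parse tree of $G$ with category $X$, and let $s$ be a sign. Exactly one partial parse tree $T'$ of $G'$ satisfies $\Phi(T')=T$ and $\mathrm{cat}(T')=X^s$.*

*Proof.* A node labelled $Y$ in $T$ must be labelled $Y^+$ or $Y^-$ in $T'$. The signs are forced from the root downwards. A functor child has the sign of its parent, the argument of an $FA$ node has sign $+$, and the argument of a $BA$ node has sign $-$.

With these signs, every internal node is an instance of
$$/(A^+,B^{s'})\ \ A^+\to B^{s'}\qquad\text{or}\qquad A^-\ \ \backslash(A^-,B^{s'})\to B^{s'}.$$
Every leaf is an assignment of $G'$, since both signs are available in the lexicon. □

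For the next three lemmas, fix a sequence $X_1\cdots X_n$ of oriented categories and number its gaps $0,\dots,n$. A *constituent* is a derivation whose leaves are the occurrences $X_{i+1},\dots,X_j$, for some $i<j$. Its *left end* is $i$, its *right end* is $j$, and its *span* is $[i,j]$. Its sign is that of its category. All categories in a constituent are oriented, being subterms of its leaves.

The *cut* of an internal node is the gap between its two children. Each gap strictly inside the span of $T$ is the cut of exactly one node of $T$. We call it an *$FA$-cut* or a *$BA$-cut* of $T$, according to the rule at that node. The ends of $T$ are not cuts of $T$.

Reversing the sequence, exchanging the two operators and exchanging the two signs preserves this setting. It therefore suffices to prove one of two mirror statements.

**Lemma 2.** *Let $U$ be a subtree of a constituent $T$. Suppose that $U$ has sign $+$ and the same left end as $T$, or sign $-$ and the same right end as $T$. Then $|\mathrm{cat}(T)|\le|\mathrm{cat}(U)|$, with equality only if $U=T$.*

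*Proof.* Consider the first case. If $U\ne T$, then $U$ is a left child. It has sign $+$, so it is not the argument of a $BA$ node. Hence it is the functor of an $FA$ node. Its parent has the same sign, the same left end, and a strictly smaller category. Repeat the argument until $T$ is reached. □

The following lemma is the central step.

**Lemma 3.**

*(a) Let $U$ and $T$ be constituents such that the span of $T$ contains that of $U$. Suppose that $U$ has sign $+$ and its left end is not an $FA$-cut of $T$, or that $U$ has sign $-$ and its right end is not a $BA$-cut of $T$. Then $U$ is a subtree of $T$.*

*(b) Two constituents with the same category are equal if they have sign $+$ and the same left end, or sign $-$ and the same right end.*

*Proof.* Write $(a_m)$ for statement (a) restricted to $U$ with at most $m$ leaves, $T$ being arbitrary. Write $(b_m)$ for statement (b) when at least one of the two constituents has at most $m$ leaves.

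First, $(a_m)$ implies $(b_m)$. The common end is a cut of neither constituent, so $(a_m)$ makes a shortest of the two a subtree of the other. Lemma 2 then gives equality.

Since $(a_0)$ is vacuous, it remains to deduce $(a_m)$ from $(a_{m-1})$ and $(b_{m-1})$. Let $U$ have $m$ leaves and, by symmetry, sign $+$. Let $y$ be its head. Let $P_0,\dots,P_r=U$ be the projections of $y$ in $U$, and let $Q_0,\dots,Q_\ell$ be its projections in $T$.

We claim that $P_j=Q_j$ for $j\le\min(r,\ell)$. This is clear for $j=0$. Suppose that $P_j=Q_j$ with $j<\min(r,\ell)$. If their category is $/(C,D)$, the next arguments in $U$ and in $T$ both have category $C$, have sign $+$, and begin at the right end of $P_j$. The one in $U$ has fewer than $m$ leaves, so they are equal by $(b_{m-1})$. The case $\backslash(C,D)$ is symmetric. Hence $P_{j+1}=Q_{j+1}$.

If $\ell\ge r$, then $U=Q_r$ and we are done. Suppose that $\ell<r$, and put $P=P_\ell=Q_\ell$. The span of $P$ is strictly smaller than that of $U$, so $P\neq T$. As the last projection of $y$ in $T$, it is an argument child. It has sign $+$, so its parent in $T$ is an $FA$ node. Its left sibling $F$ satisfies
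$$|\mathrm{cat}(P)|<|\mathrm{cat}(F)|.\tag{1}$$

The left end $\gamma$ of $P$ is an $FA$-cut of $T$. By hypothesis, it is therefore not the left end of $U$. So some step from $P_j$ to $P_{j+1}$, with $j\ge\ell$, is a backward application. Take the first such step and call its argument $A$. Then $A$ has sign $-$, right end $\gamma$, and fewer than $m$ leaves. Moreover,
$$|\mathrm{cat}(A)|<|\mathrm{cat}(P_j)|\le|\mathrm{cat}(P)|.\tag{2}$$

Being an $FA$-cut of $T$, the gap $\gamma$ is not a $BA$-cut of $T$. By $(a_{m-1})$, $A$ is a subtree of $T$. The subtrees of $T$ with right end $\gamma$ form a chain whose largest member is $F$. Thus $A$ is a subtree of $F$ with the same right end, and Lemma 2 gives $|\mathrm{cat}(F)|\le|\mathrm{cat}(A)|$. This contradicts (1) and (2). □

**Lemma 4.** *Put $N=\sum_j|X_j|$. Each span carries at most one constituent. There are at most $N$ constituents in all, and they can be computed in time $O(N\log N)$.*

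*Proof.* If $U$ and $T$ have the same span, neither end of $U$ is a cut of $T$. By Lemma 3(a), $U$ is a subtree of $T$, so $U=T$.

By Lemma 3(b), a constituent used as a functor has at most one possible argument. The constituents headed by the $j$-th leaf therefore form a single chain, of length at most $|X_j|$. This gives the bound $N$.

To compute them, first number the subterms of the $X_j$ so that equal subterms receive equal numbers. This takes $O(N)$ dictionary operations. Represent a constituent by its ends, the number of its category, and pointers to its children. Start with the leaves on an agenda. When a constituent with span $[i,j]$ and category $C$ is removed from the agenda, record:

- an *offer* under the key $(i,C)$ if $C$ has sign $+$, and under $(j,C)$ otherwise;
- a *request* under $(j,A)$ if $C=/(A,B)$, and under $(i,A)$ if $C=\backslash(A,B)$.

Since the categories are oriented, a request and an offer share a key exactly when the two constituents combine as functor and argument. When the second member of such a pair is recorded, put their combination on the agenda. Every constituent other than a leaf arises from exactly one pair. The procedure thus finds each constituent once, using $O(N)$ dictionary operations. With balanced search trees, each operation costs $O(\log N)$. □

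*Proof of Theorem 1.* The construction makes two copies of each assignment, both of the original size, and takes linear time. The copies are all distinct, because $X^s$ determines $X$ and $s$. This proves (2). The substitution $\Phi$ maps parse trees of $G'$ to parse trees of $G$. By Lemma 1, with $X=S$ and $s=+$, this map is a bijection, which proves (1). For (3), apply $\rho$ to recover the categories at the leaves, and use Lemma 4.

For (4), put $Y_0=\backslash(S,S)$ and $Y_{i+1}=/(S,Y_i)$, and define
$$G(a)=\{/(S,S),\backslash(S,S)\},\qquad G(b)=\{S\},\qquad G(c)=\{Y_0,\dots,Y_{k-1}\}.$$
Let $H\in\mathcal G_{Type}$ satisfy $FL(H)=FL(G)$. Consider any $\langle x,X\rangle\in G$. We have $X=d_1(S,\dots d_m(S,S)\dots)$ for some $m\geq0$, so $|X|=2m+1$. Let $t$ be the structure in which $x$ takes $m$ copies of $b$ as arguments, in the directions $d_1,\dots,d_m$.

Both $FA(a,t)$ and $BA(t,a)$ belong to $FL(G)$, so both have parse trees in $H$. Let $P$ and $Q$ be the categories of $t$ in these two trees. Then $H(a)$ contains $/(P,S)$ and $\backslash(Q,S)$. Since $H\in\mathcal G_{Type}$, we have $P\ne Q$. Following the head of $t$ in the two trees, we find in $H(x)$ two categories
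$$d_1(A_1,\dots d_m(A_m,P)\dots)\qquad\text{and}\qquad d_1(A'_1,\dots d_m(A'_m,Q)\dots).$$
They are distinct, each has size at least $|X|$, and their direction words begin with that of $X$.

Within each $G(x)$, no direction word is a prefix of another. Different members of $G(x)$ therefore give disjoint pairs in $H(x)$. Both inequalities follow. □

### 3.2 A Single Basic Category

Both the construction of Dudau-Sofronie et al. and the one above add basic categories. This can be avoided with no further increase in the number of assignments.

**Theorem 2.** *For every CCG $G$ there is a grammar $G''\in\mathcal G_{Type}$ whose only basic category is $S$, and whose parse trees are in structure-preserving bijection with those of $G$. It satisfies $|G''(x)|=2|G(x)|$ for every word $x$, and $\|G''\|=O(\|G\|\log(2+\|G\|))$. Each of its Typed Examples comes from exactly one parse tree.*

The proof replaces basic categories by complex ones that can never act as functors.

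**Lemma 5.** *Let $K$ be a CCG and $\theta$ a substitution with $\theta(S)=S$, injective on the basic categories of $\mathrm{Sub}(K)$. Suppose that, whenever $q$ is one of these and $\theta(q)$ is not basic, the argument of $\theta(q)$ lies outside $\theta(\mathrm{Sub}(K))$. Then $\theta$ is injective on $\mathrm{Sub}(K)$ and maps the parse trees of $K$ bijectively onto those of $\theta(K)$.*

*Proof.* Let $\theta(X)=\theta(Y)$ with $X,Y\in\mathrm{Sub}(K)$. If both are basic, they are equal. If neither is, they have the same operator, and induction gives $X=Y$. If $X$ is basic and $Y=d(A,B)$, then $\theta(X)$ has argument $\theta(A)$, which is excluded. So $\theta$ is injective on $\mathrm{Sub}(K)$, and hence on partial parse trees.

We show by induction that every partial parse tree of $\theta(K)$ lifts to $K$. Leaves lift by definition. At an internal node, let the functor and argument subtrees lift with categories $X$ and $Y$. Then $\theta(X)$ has argument $\theta(Y)$, so $X$ is not basic. Write $X=d(A,B)$. From $\theta(A)=\theta(Y)$ we get $A=Y$, so the application lifts. Finally, a root labelled $S$ lifts to $S$ by injectivity. □

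*Proof of Theorem 2.* Let $G'$ be given by Theorem 1, and put $n=|\mathrm{Sub}(G')|$. The number of types over $\{S\}$ with $\ell$ occurrences of $S$ is a Catalan number. It exceeds $n$ for some $\ell=O(\log(2+n))$. Among the categories over $\{S\}$ with $\ell$ occurrences of $S$, choose:

- a category $Z$ with $h(Z)\notin h(\mathrm{Sub}(G'))$;
- categories $C_q$ of pairwise distinct types, one for each basic $q\ne S$ of $G'$.

Put $\theta(S)=S$, $\theta(q)=/(Z,C_q)$ and $G''=\theta(G')$. The size bound is immediate. We also have
$$h(\theta(X))\ne h(Z)\qquad\text{for all }X\in\mathrm{Sub}(G').\tag{3}$$
Indeed, if $S$ is the only basic category in $X$, then $\theta(X)=X$. Otherwise $\theta(X)$ is larger than $Z$. So Lemma 5 applies, giving the bijection and the number of assignments.

Next, $h(\theta(X))=h(\theta(Y))$ implies $h(X)=h(Y)$ for $X,Y\in\mathrm{Sub}(G')$. If both are basic, this follows from the choice of the $C_q$. If neither is, it follows by induction. The mixed case is excluded by (3). By Proposition 1, $h\circ\theta$ is therefore injective on $\mathrm{Sub}(G')$. Hence $G''\in\mathcal G_{Type}$. Moreover, two parse trees of $G''$ with the same Typed Example lift to parse trees of $G'$ with the same leaves. These are equal by Theorem 1(3). □

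## 4 Learnability of $\mathcal G_{Or}$ from Typed Examples

### 4.1 Identification in the Limit

In the model of Gold (1967), a learner reads an enumeration of $TL(G)$ and proposes a grammar after each example. Its proposals must stabilize on a grammar with typed language $TL(G)$. For oriented grammars the learner can also recover the parse trees, which Example 2 rules out for $\mathcal G_{Type}$.

Let $G^\circ$ be the set of assignments used in some parse tree of $G$. It has the same parse trees as $G$. For a set $D$ of Typed Examples, put
$$\varphi(D)=\{\langle a,\rho(U)\rangle\mid\langle a,U\rangle\text{ occurs in }D\}.$$

**Proposition 2.** *Let $G\in\mathcal G_{Or}$. On every enumeration of $TL(G)$, the learner $\varphi$ is consistent with the data, changes its hypothesis at most $|G|$ times, and converges to $G^\circ$. For $G_1,G_2\in\mathcal G_{Or}$, the inclusion $TL(G_1)\subseteq TL(G_2)$ is equivalent to $G_1^\circ\subseteq G_2$, and is decidable in polynomial time.*

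*Proof.* Let $D\subseteq TL(G)$. By Proposition 1, $\varphi(D)$ is the set of assignments used in the parse trees of the examples in $D$. So $D\subseteq TL(\varphi(D))$, and the hypotheses increase to the finite set $\varphi(TL(G))=G^\circ$.

If $TL(G_1)\subseteq TL(G_2)$, applying $\varphi$ gives $G_1^\circ\subseteq G_2$. Conversely, this inclusion makes every parse tree of $G_1$ a parse tree of $G_2$.

To compute $G_1^\circ$, form the context-free grammar with nonterminals $\mathrm{Sub}(G_1)$ whose productions are the assignments and the reversed instances of $FA$ and $BA$. Then delete its useless productions. □

### 4.2 Inclusion of Typed Languages

For the whole of $\mathcal G_{Type}$, the question of Dudau-Sofronie et al. has a negative answer.

**Theorem 3.** *The inclusion $TL(H_1)\subseteq TL(H_2)$ is undecidable, even for rigid CCGs over two basic categories such that each word has the same type in $H_1$ and in $H_2$.*

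We use two known results.

**Fact A** (Hopcroft and Ullman, 1979, Section 8.6). *For every Turing machine $M$ there are an alphabet $\Theta$, a context-free language $I\subseteq\Theta^*$ and a computable map $x\mapsto u_x\in\Theta^+$ such that $M$ does not accept $x$ if and only if $u_x\Theta^*\subseteq I$.*

Here $I$ is the set of invalid computations, and $u_x$ is the initial configuration followed by a separator.

**Fact B** (Vishnikin and Okhotin, 2025). *For every context-free language $L$ without the empty word, there are an alphabet $\Omega$, an assignment of one category to each letter of $\Omega$, a category $C$ and a nonerasing homomorphism $\eta$ into $\Omega^*$ such that $w\in L$ if and only if the categories of $\eta(w)$ reduce to $C$.*

The work lies in forcing two unrelated grammars to have the same types. Call *shape* a type over a single symbol $\bullet$. Shapes reduce by the undirected rules $(U,V)\,U\to V$ and $U\,(U,V)\to V$. Put $o=(\bullet,\bullet)$, and call a shape *even* if it is built from copies of $o$ by pairing. The next lemma adapts to shapes the strings with two readings of Vishnikin and Okhotin, who likewise replace $p$ by $p/p$.

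**Lemma 6.** *For any even shapes $U$ and $V$, one can compute a sequence of shapes that reduces both to $U$ and to $V$.*

*Proof.* Write $U=(U_1,(U_2,\dots(U_m,o)\dots))$, with $m\ge0$ and all $U_j$ even. Define recursively the sequence
$$\Gamma_U=(\bullet,U)\ \ \bullet\ \ \Gamma_{U_1}\cdots\Gamma_{U_m}.$$
We show by induction that $\Gamma_U$ reduces to $o$, and that both $\Gamma_U$ and $\Gamma_U\,o$ reduce to $U$.

For the first claim, reduce the first two shapes to $U$, reduce each $\Gamma_{U_j}$ to $U_j$, and apply $U$ to these arguments. For the second, reduce each $\Gamma_{U_j}$ to $o$, absorb all these copies of $o$ and the possible final one by $\bullet\ o\to\bullet$, and apply $(\bullet,U)$.

The rules are invariant under reversal. So $\Gamma_U$ followed by the sequence $\Gamma_V$ in reverse order reduces both to $U$ and to $V$. □

**Lemma 7.** *Let $G_1$ and $G_2$ each assign exactly one category to every word of $\Sigma$. One can compute an injective homomorphism $g$, a word $z$, and rigid grammars $H_1,H_2$ over two basic categories $S,E$, giving the same type to each word, such that $L(H_i)=z\,g(L(G_i))$ for $i=1,2$.*

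*Proof.* Rename the basic categories injectively so that $S$ becomes $S'$ and neither $S$ nor $E$ occurs. Let $X_{a,i}$ be the renamed category of $a$ in $G_i$. Call *old* the renamed basic categories, including $S'$, and all categories built from them. Put $\sigma(p)=o$ for old basic $p$, and extend $\sigma$ by $\sigma(d(A,B))=(\sigma(A),\sigma(B))$.

*Equal shapes.* For each $a\in\Sigma$, Lemma 6 gives a sequence $W_{a,1}\cdots W_{a,n_a}$ that reduces to both $\sigma(X_{a,1})$ and $\sigma(X_{a,2})$. Take new words $a_1,\dots,a_{n_a}$ and put $g(a)=a_1\cdots a_{n_a}$.

For each $i$, turn the reduction tree with root $\sigma(X_{a,i})$ into a derivation $D_{a,i}$, working downwards. Label the root $X_{a,i}$. At an internal node labelled $B$, label the argument child with a fresh basic category $q$. Label the functor child $/(q,B)$ if it is on the left, and $\backslash(q,B)$ if it is on the right. Define $\sigma(q)$ to be the shape of the argument child. Then $\sigma$ sends the label of every node to its shape.

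Let $K_i$ assign to $a_j$ the category of the $j$-th leaf of $D_{a,i}$, and assign $/(S',S)$ to a further new word $z$. The category of $a_j$ has shape $W_{a,j}$ in both grammars.

*The languages.* We show that $L(K_i)=z\,g(L(G_i))$. For $\supseteq$, take a renamed parse tree of $G_i$, replace each leaf $a$ by $D_{a,i}$, and apply $z$.

For $\subseteq$, consider first a fresh category $q$. We claim that the only partial parse tree of $K_i$ with category $q$ is the subtree for which $q$ was introduced. Exactly one word has a category with target $q$, namely the head of that subtree. Its category is $d_1(q_1,\dots d_r(q_r,q)\dots)$, where the $q_j$ were introduced for smaller subtrees. To produce $q$ it must take all $r$ arguments, and the claim follows by induction.

Now consider a partial parse tree with an old category. Its head has an old target, so it is the head word of some $D_{a,i}$. This word has a category $d_1(q_1,\dots d_r(q_r,X_{a,i})\dots)$, with the $q_j$ fresh. It must take at least $r$ arguments, since no $q_j$ occurs at the root. By the claim, taking these arguments produces exactly $D_{a,i}$. Any further arguments have old categories. By induction on size, the tree is obtained from a renamed partial parse tree of $G_i$ by replacing each leaf $a$ by $D_{a,i}$.

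Finally, only $z$ has a category with target $S$. So a parse tree of $K_i$ applies $z$ to a tree of the old category $S'$. The equality follows.

*Equal types.* Choose $r\ge1$ such that each $K_i$ has at most $2^r$ basic categories. For each $i$, give the basic categories $q\ne S$ of $K_i$ pairwise distinct codes
$$e_q=d_1(E,d_2(E,\dots d_r(E,E)\dots))$$
by varying the direction word. All codes have the same size and the same type $\tau$. Obtain $\theta_i(q)$ from $\sigma(q)$ by replacing every pairing by $/$ and every $\bullet$ by $e_q$. Put $\theta_i(S)=S$ and $H_i=\theta_i(K_i)$.

For $q\ne S$, the category $\theta_i(q)$ does not contain $S$, and its only subterms of size $|e_q|$ are copies of $e_q$. Consequently, $\theta_i(q')$ is a subterm of $\theta_i(q)$ only if $q'=q$. In particular, $\theta_i$ is injective on basic categories. If the argument of $\theta_i(q)$ were $\theta_i(X)$, any basic $q'$ in $X$ would make $\theta_i(q')$ a proper subterm of $\theta_i(q)$, which is impossible. Lemma 5 therefore gives $L(H_i)=L(K_i)$.

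In both $H_1$ and $H_2$, the type of $a_j$ is $W_{a,j}$ with $\bullet$ replaced by $\tau$, and the type of $z$ is $((\tau,\tau),S)$. □

*Proof of Theorem 3.* Fix a Turing machine $M$ with undecidable acceptance problem, and take $\Theta$ and $I$ from Fact A. Apply Fact B to the language $I{\dashv}$, where $\dashv$ is a new end marker. After renaming, $S$ occurs neither in the resulting assignment nor in $C$.

Given an input $x$, write down the strings $\eta(u_x)$, $\eta(c)$ for $c\in\Theta$, and $\eta(\dashv)$. Replace each occurrence of a letter in this list by a new word, obtaining strings $v$, $v_c$ and $v_\dashv$. Let $\Sigma$ consist of these new words and a start marker $\vdash$. For $w=c_1\cdots c_n\in\Theta^*$, put
$$\widehat w={\vdash}\ v\ v_{c_1}\cdots v_{c_n}\ v_\dashv .$$

Let $G_2$ assign $/(C,S)$ to $\vdash$, and to every other word the category of the letter that it replaced. A parse tree of $\widehat w$ must be headed by $\vdash$. Hence $\widehat w\in L(G_2)$ if and only if $u_xw\in I$.

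The set $\{\widehat w\mid w\in\Theta^*\}$ is accepted by an automaton consisting of a path for ${\vdash}v$, a loop at the end of this path for each $v_c$, and a final path for $v_\dashv$. Each word of $\Sigma$ labels exactly one transition. Use the states as basic categories, with $S$ as the initial state. Let $G_1$ assign $/(p',p)$ to the word labelling a transition from $p$ to $p'$, except that the last word of $v_\dashv$ receives $p$. By induction on length, a string reduces to $p$ exactly when it labels a nonempty path from $p$ to the final state. Thus $L(G_1)=\{\widehat w\mid w\in\Theta^*\}$.

It follows that $L(G_1)\subseteq L(G_2)$ if and only if $M$ does not accept $x$. By Lemma 7, this is equivalent to $L(H_1)\subseteq L(H_2)$. Each word has one type, common to $H_1$ and $H_2$, so it is also equivalent to $TL(H_1)\subseteq TL(H_2)$. □

### 4.3 Semantic Interpretation of Signs

If $p^+$ and $p^-$ are both interpreted in the domain of $p$, the two copies of an assignment can carry its original meaning. The bijection of Theorem 1 then preserves every reading of every sentence. The sign is a two-valued feature which records the side on which a phrase is selected.

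As with the earlier normal form, the types are refined, and the examples of $G'$ are more informative than those of $G$. Proposition 2 concerns these refined examples. Example 2 shows that some additional information is necessary if structures are to be recovered. Whether a learner can obtain it from the semantic environment is an empirical question that we do not address.

## 5 Conclusion

The exact worst-case cost of bringing a CCG into $\mathcal G_{Type}$ while preserving its structures is a factor of two, both in categories per word and in total size. The same cost suffices to reach the smaller class $\mathcal G_{Or}$, where a Typed Example determines its parse tree. Both classes generate all structure languages of CCGs. In $\mathcal G_{Type}$, however, typed data do not determine the structures, and inclusion of typed languages is undecidable. In $\mathcal G_{Or}$, the useful part of the grammar can be read off the examples, and inclusion is decidable in polynomial time.
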